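# Policy Optimization under Multivariate Stochastic Dominance at the Minimax Rate for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to optimize a policy under multivariate $k$th-order stochastic dominance in the lower-orthant sense. The existing guarantee, for the ORDO algorithm, needs a sharp objective, a warm start and an accurate inner solver, and it excludes $k=1$. We remove all four restrictions. Consider an unknown episodic MDP with $S$ states, $A$ actions, horizon $H$ and $d$ objectives. For every $k\ge2$, we bring the worst-case dominance violation within $\epsilon$ of its infimum over all policies using $\tilde O(SAH/\epsilon^2+SAH^2/\epsilon)$ episodes, where $d$ enters only through logarithms. For $\epsilon\le1/H$ this is the minimax rate, and it equals the rate for a single expected return. The running time is polynomial whenever either $d$ or $\epsilon$ is fixed. For $k=1$ and $d\ge2$, the minimax rate is $\tilde\Theta((SAH^2+d)/\epsilon^2)$.

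## 1 INTRODUCTION

A policy that serves several objectives produces a random vector of returns, whose mean says little about how often the objectives fail together. Stochastic dominance (SD) compares the joint laws themselves, without fixing a utility function. Kaya et al. [2026] turned this comparison into an optimization problem for multi-objective reinforcement learning (MORL). Their algorithm, ORDO, finds the lower orthant in which a candidate policy does worst against a reference, and takes a gradient step to reduce that violation.

Their Theorem 4.1 states that ORDO reaches an $\epsilon$-almost non-dominated policy after $O(\epsilon^{-2})$ updates. It assumes that every subproblem is sharp, that each starts close to a global minimizer, and that a nonconcave maximization over orthants is solved accurately. The order $k=1$ is left open. Their smoothed variant avoids the inner solver, but it uses a grid exponential in the number of objectives and guarantees only stationarity. We ask what the problem costs in an arbitrary finite Markov decision process (MDP).

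**Overview.** Given a reference return $Y$ and a box $M$ of thresholds, the ORDO objective is

$$\phi_k(\pi):=\sup_{m\in M}\big(F^k_\pi(m)-F^k_Y(m)\big),\tag{1}$$

where $F^k$ is the $k$th-order integrated cumulative distribution function (cdf). We minimize it globally, using only episodes from the initial state and draws of $Y$. The main obstacle is that a good policy must react to the return accumulated so far, which is a point of $\mathbb R^d$.

**Theory and algorithms.** For $k\ge2$, we show that $\tilde O(1/\beta)$ bits of memory, updated as rewards arrive, determine the kernel of every integrated cdf to accuracy $\beta$. Sketch-ORDO plans with this memory. Its analysis chains value functions across accuracies: the variance of each link shrinks fast enough to pay for the extra memory. For $k=1$ the kernel is discontinuous, and Scenario-ORDO instead runs exponential weights inside sampled deterministic copies of the MDP.

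**Contributions.**

- For all $k\ge2$ and all $d$, we attain global optimality at the sample rate of risk-neutral learning, with no regularity assumption or optimization oracle (Theorem 4.1). For fixed $\epsilon$, the running time is polynomial in $S,A,H$ and $d$.
- We resolve the case $k=1$ for arbitrary reward laws, with a cost that is only additive in $d$ (Theorem 4.3).
- We prove matching lower bounds. With just two objectives, first-order dominance costs a factor $H$ more than every higher order (Theorem 5.1).

## 2 RELATED WORK

Optimization with SD constraints goes back to Dentcheva and Ruszczyński [2003]. Cen et al. [2026] introduced the violation functional as a learning objective, and proved convergence for scalar outcomes that are concave in the parameter. Kaya et al. [2026] extended it to vector returns, and theirs is the result we improve. Cai et al. [2023] and Röpke et al. [2023] study distributional solution sets in MORL.

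Adding the accumulated return to the state is a standard device [Bäuerle and Ott, 2011, Pires et al., 2025]. Peng et al. [2025] use it to optimize one uniformly continuous utility of a vector return, in time exponential in $d$. Lu and Yi [2026] learn chance-constrained policies given a simulator, boundedly many successor states and a planning oracle. For one expected return normalized to $[0,1]$, the minimax rate is $\tilde\Theta(SAH/\epsilon^2)$ [Domingues et al., 2021, Zhang et al., 2024]. Families of additive rewards are treated by Wu et al. [2021], Li et al. [2024], Ridel and Cohen [2026] and Chen and Zhang [2026]. These results concern expectations and do not cover (1).

Several of our tools are borrowed. The outer loop is the game reduction of Freund and Schapire [1999], used in reinforcement learning by Miryoosefi et al. [2019]. The memory is the summary of Misra and Gries [1982], in the mergeable form of Agarwal et al. [2012]. We combine it with Maurey's sampling argument [Pisier, 1981], chaining [Dudley, 1967] and the total-variance method [Azar et al., 2013]. As in Li et al. [2024], we first learn exploration policies and then rerun them; ours adapt the staged Q-learning of Zhang et al. [2020].

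For $k=1$, sampled scenarios come from Ng and Jordan [2000], the update resembles mirror descent on game trees [Kozuno et al., 2021], and the weights are a randomized truncation as in Rhee and Glynn [2015]. The lower bounds use the tree-and-waiting construction of Domingues et al. [2021], and a subset-sum encoding in the spirit of Haase and Kiefer [2015].

## 3 PRELIMINARIES

The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. A random initial state costs one extra step. A *cell* is a triple $c=(h,s,a)$. Visiting $c$ produces an *outcome* $o=(r,s')$, with $r\in\mathbb R^d_+$, from an unknown and arbitrary law $P_c$. The return of a trajectory $\tau$ is $R(\tau)=\sum_hr_h$. Since $P_c$ may depend on $h$, discount factors can be absorbed into the rewards.

A *history* $x$ lists past actions and outcomes, and $xao$ is its one-step extension. We write $x_h$ for the history before step $h$, so that $x_{H+1}=\tau$, and $c_h$ for the cell visited at step $h$. A policy is any measurable rule $\pi(a\mid x)$. A random mixture of policies has the trajectory law of such a rule, and we count it as a policy.

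Fix a closed box $M\subseteq[0,1]^d$.

**Definition 3.1** (Integrated cdf and dominance)**.** For $y\in\mathbb R_+^d$, let

$$f_m(y):=\mathbf 1\{y\le m\}\ \ (k=1),\qquad f_m(y):=\prod_{i=1}^d(m_i-y_i)_+^{k-1}\ \ (k\ge2).$$

Set $F^k_Y(m):=\mathbb Ef_m(Y)$ and $F^k_\pi(m):=\mathbb E_\pi f_m(R)$. We say that $\pi$ *dominates* $\pi'$ if $F^k_\pi\le F^k_{\pi'}$ on $M$.

This is exactly the scale of Kaya et al. [2026]. Dividing their returns and thresholds by $D=(k-1)!^{1/(k-1)}$ maps their domain to $[0,1]^d$ and cancels their constant $c_k$.

**Definition 3.2** (Almost non-dominatedness)**.** A random policy $\hat\pi$ is *$\epsilon$-almost non-dominated in expectation* if, for every policy $\pi$,

$$\mathbb E\sup_{m\in M}\big(F^k_\pi(m)-F^k_{\hat\pi}(m)\big)\ge-\epsilon.\tag{2}$$

The ORDO theorem concludes (2) for $\pi$ in a parametric class. The choice of $M$ matters. If $k\ge2$ and $M=[0,1]^d$, then (2) holds for every $\hat\pi$, because all integrated cdfs vanish at $m=0$. We therefore allow any box, and we prove a stronger statement that remains informative on the full cube.

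Let $Y$ be a random vector in $\mathbb R^d_+$ that can be sampled, such as the return of an incumbent or a benchmark. Let $\nu$ be a given measure on $M$ of mass at most one. Our objective is

$$\Phi(\pi):=\phi_k(\pi)+\int F^k_\pi\,\mathrm d\nu .$$

The choice $\nu=0$ gives (1). Throughout, $\tilde O$ hides a fixed power of $\log(SAHd/\epsilon)$, and no constant depends on $k$.

## 4 SKETCH-ORDO

We treat the minimization of $\Phi$ as a repeated game. A threshold player keeps a distribution $\mu_t$ on a finite set $\mathcal T$ of test functions that stand in for the kernels $f_m$. The policy player then faces the trajectory loss

$$u_t(\tau):=\sum_{f\in\mathcal T}\mu_t(f)f(R(\tau))+\int f_m(R(\tau))\,\nu(\mathrm dm)\in[0,2].$$

The policy player answers from an empirical model that is built once. The threshold player needs one new episode per round. Appendix A gives the parameters $K$, $N$ and $T$.

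**Algorithm 1** Sketch-ORDO

1. Explore for $K$ episodes (Appendix C), and record the visit counts $n(c)$. Rerun each of the $K$ policies 28 times, and store the new outcomes by cell.
2. If $n(c)\ge N$, let $\hat P_c$ be the empirical law of the first $n(c)$ stored outcomes of $c$. Otherwise let $\hat P_c$ be a fixed point mass.
3. For $t=1,\dots,T$:
   - (a) Compute $\mu_t$ from $g_1,\dots,g_{t-1}$ (Lemma D.1).
   - (b) Normalize $u_t$ and compress it to a function of the sketch (Lemma B.3). Let $\pi_t$ be the greedy policy given by backward induction under $\hat P$.
   - (c) Draw a trajectory $\tau_t$ from $\pi_t$ and a copy $Y_t$ of $Y$. Set $g_t(f)=f(R(\tau_t))-f(Y_t)$.
4. Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

**Theorem 4.1** (Global convergence of Sketch-ORDO)**.** *Let $k\ge2$, $d\ge1$ and $\epsilon\in(0,1/2]$. For every MDP and all $M,Y,\nu$, Sketch-ORDO returns $\hat\pi$ with*

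$$\mathbb E\,\Phi(\hat\pi)\le\inf_\pi\Phi(\pi)+\epsilon.\tag{3}$$

*It uses $O(\epsilon^{-2})$ draws of $Y$ and*

$$\tilde O\Big(\frac{SAH}{\epsilon^2}+\frac{SAH^2}{\epsilon}\Big)$$

*episodes. If $\nu$ has finite support, the expected number of real arithmetic operations is*

$$\mathrm{poly}(S,A,|\mathrm{supp}\,\nu|)\cdot(dH/\epsilon)^{O(\min\{d,\ \epsilon^{-1}\log(1/\epsilon)\})}.$$

The proof is in Appendix D. Guarantee (3) implies the conclusion of the ORDO theorem, now against all policies at once.

**Corollary 4.2** (Certificate)**.** *Suppose that (3) holds, and let $\mathrm{err}:=\Phi(\hat\pi)-\inf\Phi$, so that $\mathbb E\,\mathrm{err}\le\epsilon$. If $\nu=0$, then (2) holds. For any $\nu$, every policy $\pi$ that dominates $\hat\pi$ satisfies $\|F^k_\pi-F^k_{\hat\pi}\|_{L^1(\nu)}\le\mathrm{err}$.*

*Proof.* Both claims follow from

$$-\mathrm{err}\le\Phi(\pi)-\Phi(\hat\pi)\le\sup_M(F^k_\pi-F^k_{\hat\pi})+\int(F^k_\pi-F^k_{\hat\pi})\,\mathrm d\nu.\qquad\square$$

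### 4.1 SCENARIO-ORDO

For $k=1$ we drop step 2 and replace step 3(b) by an incremental update, starting from the uniform policy $\pi_1$. A *scenario* $\omega$ assigns an independent outcome $\omega_c\sim P_c$ to each cell, and so defines a deterministic MDP.

Rarely visited cells cannot supply a new outcome in every round, so we use them only occasionally and reweight. Let $\sigma(\tau):=\sum_h1/n(c_h)$, with $1/0=\infty$. At the end of round $t$, draw $U_t$ uniformly from $(0,1)$ and set

$$B_t:=\min\Big\{\frac1N,\frac1{TU_t}\Big\},\qquad \tilde u_t(\tau):=\begin{cases}u_t(\tau)\max\{1,T\sigma(\tau)\},&\sigma(\tau)\le B_t,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

For each cell with $n(c)\ge1/B_t$, take its next unused stored outcome as $\omega_c$. The other entries of $\omega$ will not matter. Put $W(\tau)=e^{-\eta\tilde u_t(\tau)}$ on full trajectories. Writing $c(x,a)$ for the cell visited by action $a$ after history $x$, define

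$$W(x):=\sum_a\pi_t(a\mid x)\,W(xa\omega_{c(x,a)}),\qquad \pi_{t+1}(a\mid x):=\pi_t(a\mid x)\frac{W(xa\omega_{c(x,a)})}{W(x)}.\tag{5}$$

**Theorem 4.3** (Global convergence of Scenario-ORDO)**.** *Let $k=1$ and $\epsilon\in(0,1/2]$. For every MDP and all $M,Y,\nu$, Scenario-ORDO achieves (3) with $\tilde O((SAH^2+d)/\epsilon^2)$ episodes and draws of $Y$.*

The proof is in Appendix E. We make no claim about the running time of this variant.

## 5 LOWER BOUNDS

Apart from the term $d/\epsilon^2$, the lower bounds hold already for the weaker requirement (2).

**Theorem 5.1** (Sample lower bounds)**.** *Let $S\ge4$, $A\ge2$, $H\ge\max\{16,4\log_2S\}$ and $\epsilon\le2^{-7}$. Consider learners with a fixed episode budget that must succeed on all MDPs with returns in $[0,1]^d$. In each case below there is a box $M$ for which the bound holds.*

1. *For $k\ge2$ and $d\ge1$, achieving (2) requires $\Omega(SAH/\epsilon^2)$ episodes.*
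2. *For $k=1$ and $d\ge2$, achieving (2) requires $\Omega(SAH^2/\epsilon^2)$ episodes.*
3. *For $k=1$ and $d\ge3$, achieving (3) requires $\Omega(d/\epsilon^2)$ episodes, even if $\nu=0$ and the law of $Y$ is known.*

Hence Theorem 4.3 is optimal up to logarithms, and so is Theorem 4.1 when $\epsilon\le1/H$. The exponent in the running time is also unlikely to be replaceable by a constant.

**Proposition 5.2** (Computational lower bound)**.** *Suppose that, for $k=2$, a policy satisfying (2) can be computed and run in time $g(1/\epsilon)\,\mathrm{poly}(S,A,H,d)$ for some computable $g$. Then Multicolored Clique, which is W[1]-hard [Fellows et al., 2009], has a randomized fixed-parameter algorithm.*

Both results are proved in Appendix F.

## 6 CONCLUSION

At every order $k\ge2$, optimizing lower-orthant dominance has the sample rate of optimizing one expected return, whatever the number of objectives. At first order the rate grows by a factor $H$ and an additive term in $d$.

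Our algorithms are tabular and return policies with memory, so the results do not show that ORDO's own gradient iteration converges globally. Remark E.2 covers the case where the output must lie in a prescribed class. The accuracy is additive on the scale of Kaya et al. [2026], and relative accuracy for very small integrated cdfs is a different problem. The exact rates for step-independent kernels, and for $k\ge2$ with $\epsilon>1/H$, are not settled here.

## A NOTATION GUIDE

For the upper bounds we take $\epsilon=2^{-J}$ with $J\ge1$ an integer, and prove (3) with error $O(\epsilon)$. Shrinking $\epsilon$ by a constant factor gives the stated results. Let $\iota:=C_0\log(SAHd/\epsilon)$, where $C_0$ is a large absolute constant. We have not optimized the powers of $\iota$.

| Parameter | $k\ge2$ | $k=1$ |
|---|---|---|
| Count threshold $N$ | $\lceil2H\iota+\iota^{13}/\epsilon\rceil$ | $\lceil H\iota/\epsilon\rceil$ |
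| Rounds $T$ | $\epsilon^{-2}$ | $\lceil(H+d)\iota/\epsilon^2\rceil$ |
| Exploration episodes $K$ | $\lceil60SAHN\iota/\epsilon\rceil$ | $\lceil60SAHN\iota/\epsilon\rceil$ |
| Step size $\eta$ | not used | $H\log A/(\epsilon T)$ |

In both cases $N\ge2H\iota$. For large $C_0$ we also have $\iota\ge4J$ and $\iota\ge2+\log(SAHK(T+1)/\epsilon)$. The letter $C$ denotes absolute constants that do not depend on $C_0$. Each algorithm uses $29K+T$ episodes, which gives the stated counts.

## B ANALYSIS OF THE INTEGRATED-CDF KERNEL

Let $k\ge2$ and $p:=k-1$. On $\mathbb R^d_+$ define $\Psi(w):=\prod_i(1-w_i)_+^p$, so that $f_m(y)=\Psi(y+\mathbf 1-m)$. The function $\Psi$ is $p$-Lipschitz in $\ell_1$, and $0\le\Psi(w)\le e^{-p\|w\|_1}$. We first show that mass spread thinly over the coordinates matters only through its total.

**Lemma B.1** (Diffuse mass)**.** *For all $w,z\in\mathbb R^d_+$, we have $|\Psi(w+z)-e^{-p\|z\|_1}\Psi(w)|\le\|z\|_\infty$.*

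*Proof.* The continuous function $G(t):=e^{-p(1-t)\|z\|_1}\Psi(w+tz)$ equals the two terms at $t=1$ and $t=0$. Once a coordinate of $v:=w+tz$ reaches one, $G$ stays zero. Before that,

$$G'(t)=-e^{-p(1-t)\|z\|_1}\sum_iz_i\,\frac{p\,v_i\Psi(v)}{1-v_i}.$$

Take $pd$ independent events, of which $p$ have probability $v_i$ for each $i$. Then $\sum_ipv_i\Psi(v)/(1-v_i)$ is the probability that exactly one occurs. Hence $|G'|\le\|z\|_\infty$. □

**The sketch.** For $1\le l\le J$, the level-$l$ sketch reads a stream of vectors in $\mathbb R_+^d$. Its state is either $Z_l=(\lambda,y^1,\dots,y^l)$, initially zero, or an absorbing symbol $\bot$. It processes each vector as follows.

1. Round the entries down to multiples of $q:=\epsilon/(pdH)$.
2. Add the $\ell_1$ norm of the rounded vector to $\lambda$. If $p\lambda>J$, move to $\bot$.
3. Add the rounded vector to each $y^i$. If $y^i$ now has more than $2^iJ$ positive entries, subtract its $(2^iJ+1)$th largest entry from all of its entries, truncating at zero.

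The state $Z_l$ determines $Z_{l-1}$. Define the decoder

$$\Psi_l(Z_l,w):=e^{-p(\lambda-\|y^l\|_1)}\Psi(y^l+w),\qquad\Psi_l(\bot,w):=0.$$

**Lemma B.2** (Size and accuracy of the sketch)**.** *The states lie in an explicit set $\mathcal Z_l$ with $\log|\mathcal Z_l|\le C\min\{d,2^lJ\}\log(dH/\epsilon)$. In particular, $\log(4|\mathcal Z_l|)\le2^l\iota^2$. If the stream has at most $dH$ nonzero entries in total and sums to $y$, then*

$$|\Psi_l(Z_l,w)-\Psi(y+w)|\le2\cdot2^{-l}\qquad\text{for all }w\in\mathbb R^d_+.$$

*Proof.* Each stored number is a multiple of $q$ in $[0,J/p]$, so it takes at most $1+dHJ/\epsilon$ values. The vector $y^i$ has at most $2^iJ$ nonzero entries, and all $y^i$ with $2^iJ\ge d$ coincide. Summing a geometric series gives the count.

If $Z_l=\bot$, then $\Psi(y+w)\le e^{-J}\le2^{-l}$. Otherwise let $\bar y$ be the sum of the rounded vectors. Replacing $y$ by $\bar y$ changes $\Psi(y+w)$ by at most $pdHq\le2^{-l}$. Write $\bar y=y^l+z$, so that $z\ge0$ and $\|z\|_1=\lambda-\|y^l\|_1$. Subtracting an amount $\theta$ in step 3 removes at most $\theta$ from each coordinate and at least $2^lJ\theta$ in total. Thus $\|z\|_\infty\le\lambda/(2^lJ)\le2^{-l}$, and Lemma B.1 finishes the proof. □

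We write $Z_l(x)$ for the sketch of the rewards in a history $x$. Thresholds can be sketched too. For $m\in M$, feed in the $d$ vectors $(1-m_i)e_i$ in order, and call the result $Z_j(m)$. Choose one representative in $M$ for each state so obtained, and let $[m]_j$ be the representative of $Z_j(m)$. A forward pass over the coordinates lists these states together with representatives. By Lemma B.2,

$$|f_m(y)-f_{[m]_j}(y)|\le4\cdot2^{-j}\qquad\text{for all }y\in\mathbb R^d_+.\tag{6}$$

For a probability measure $\mu$ on $M$, let $u_\mu(\tau):=\int f_m(R(\tau))\,\mu(\mathrm dm)$. Sup norms below range over all trajectories with nonnegative rewards.

**Lemma B.3** (Compression of mixtures)**.** *For $1\le l\le J$ there is a fixed family $\mathcal F_l$ of $[0,1]$-valued functions of $Z_l(\tau)$, with $\log|\mathcal F_l|\le4^l\iota^{10}$, such that every $\mu$ has some $\ell\in\mathcal F_l$ with $\|\ell-u_\mu\|_\infty\le7\cdot2^{-l}$.*

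*Proof.* Let $\Gamma_{ij}(\tau,m):=\Psi_i(Z_i(\tau),\mathbf 1-[m]_j)$ for $i,j\ge1$, and $\Gamma_{ij}:=0$ if $ij=0$. Lemma B.2 gives $|\Gamma_{ij}-\Gamma_{i-1,j}|\le6\cdot2^{-i}$. The decoder $\Psi_i(Z_i,\mathbf 1-m)$ is either zero or $f_m(y^i)$ times a factor in $[0,1]$ that does not depend on $m$. So (6) gives $|\Gamma_{ij}-\Gamma_{i,j-1}|\le12\cdot2^{-j}$. These two bounds are trivial for $i=1$ and $j=1$, respectively. Therefore

$$\Delta_{ij}:=\Gamma_{ij}-\Gamma_{i-1,j}-\Gamma_{i,j-1}+\Gamma_{i-1,j-1}\quad\text{satisfies}\quad|\Delta_{ij}|\le24\cdot2^{-\max(i,j)}.$$

The function $\Delta_{ij}$ depends only on $Z_i(\tau)$ and $Z_j(m)$. Moreover, $\sum_{1\le i,j\le l}\Delta_{ij}=\Gamma_{ll}$, which is within $6\cdot2^{-l}$ of $f_m(R(\tau))$.

For each pair $i,j\le l$, draw

$$n_{ij}:=\big\lceil1152\,J^4\iota^2\,2^i\,4^{l-\max(i,j)}\big\rceil$$

independent thresholds from $\mu$. Apply Hoeffding's inequality and a union bound over $\mathcal Z_i$. With probability at least $1/2$, the sample average of $\Delta_{ij}(\tau,\cdot)$ is within $2^{-l}/J^2$ of its $\mu$-mean for every $\tau$. Fix a successful sample for each pair. Let $\ell$ be the sum of the sample averages, clipped to $[0,1]$. Then $\|\ell-u_\mu\|_\infty\le7\cdot2^{-l}$.

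Let $\mathcal F_l$ consist of all functions of this form. Each is determined by the sketches of its sampled thresholds. Since $2^{i+j}\le4^{\max(i,j)}$ and $\iota\ge4J$,

$$\log|\mathcal F_l|\le\sum_{i,j\le l}n_{ij}2^j\iota^2\le2304\,J^6\iota^44^l\le4^l\iota^{10}.\qquad\square$$

The proof is constructive. A sample can be checked by enumerating sketch states, and each pair needs at most two attempts in expectation.

## C DATA COLLECTION

Each cell holds a value $Q(c)$, initially one. Let $V_h(s):=\max_aQ(h,s,a)$ and $V_{H+1}:=0$. A superscript $j$ refers to episode $j$, with values and counts taken at its start. Episode $j$ acts greedily with respect to $Q^j$. The bonus is $b^j(c):=\min\{1,N/n^j(c)\}$, where $n^j(c)$ counts earlier visits. The final counts are $n=n^{K+1}$.

The visits to each cell are split into consecutive stages of lengths $L_1=H$ and $L_{i+1}=\lfloor(1+1/H)L_i\rfloor$. Suppose an episode completes a stage of $c=(h,s,a)$, and let $\mathcal I$ be the set of episodes in that stage. After the episode we set

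$$Q(c)\leftarrow\min\Big\{1,\ \frac1{|\mathcal I|}\Big(\iota+\sum_{j\in\mathcal I}\big[b^j(c)+V^j_{h+1}(s^j_{h+1})\big]\Big)\Big\}.\tag{7}$$

**Lemma C.1** (Coverage)**.** *With probability at least $1-\epsilon$,*

$$\sup_\pi\mathbb E_\pi\min\{1,N\sigma(\tau)\}\le\epsilon,\qquad\text{where }\sigma(\tau)=\sum_h1/n(c_h).\tag{8}$$

*Proof.* Treating $b^j$ as a fixed function, define

$$v^j_h(s):=\frac12+\frac12\min_\pi\mathbb E_\pi\Big[\exp\Big(-\sum_{h'\ge h}b^j(c_{h'})\Big)\,\Big|\,s_h=s\Big].$$

Define $q^j(c)$ in the same way, with the first action fixed. Both lie in $[1/2,1]$ and are nondecreasing in $j$. Dynamic programming gives $v_h^j(s)=\min_aq^j(h,s,a)$ and

$$q^j(c)=\tfrac12+e^{-b^j(c)}\big(P_cv^j_{h+1}-\tfrac12\big)\ge e^{-b^j(c)}P_cv^j_{h+1}.$$

Fix a cell and a stage. The product of the ratios $v^j_{h+1}(s^j_{h+1})/P_cv^j_{h+1}$ over the visits in that stage is a nonnegative martingale with mean one. By Markov's inequality and a union bound, with probability at least $1-SAHKe^{-\iota}\ge1-\epsilon$, this product is at most $e^\iota$ for every completed stage. We work on this event.

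We claim that $Q^j\ge-\log q^j$, and hence $V^j\ge-\log v^j$. This is clear for entries equal to one. For the others, induction on $j$ shows that the average in (7) is at least

$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\big[b^j(c)-\log P_cv^j_{h+1}\big]\ge\frac1{|\mathcal I|}\sum_{j\in\mathcal I}-\log q^j(c).$$

Monotonicity of $q^j$ proves the claim.

Let $\Sigma_h:=\sum_{j\le K}V^j_h(s^j_h)=\sum_{j\le K}Q^j(c^j_h)$. Using $-\log v\ge1-v$ and $1-e^{-z}\ge\frac12\min\{1,z\}$, we get

$$\Sigma_1\ge K\big(1-v_1^{K+1}(s_1)\big)\ge\frac K4\sup_\pi\mathbb E_\pi\min\{1,N\sigma\}.\tag{9}$$

It remains to bound $\Sigma_1$ from above. Since $L_{i+1}\ge(1+\frac1{2H})L_i$, a cell completes at most $1+3H\log K\le3H\iota$ stages. Its first stage contributes at most $H$ to $\Sigma_h$. The value computed from stage $i$ is used for at most $(1+1/H)L_i$ visits. Hence

$$\Sigma_h\le SAH+\Big(1+\frac1H\Big)\Big(3SAH\iota^2+\sum_jb^j(c^j_h)+\Sigma_{h+1}\Big).$$

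The bonuses collected at one cell sum to at most $1+N+N\log K\le N\iota$. Unrolling the recursion and using $N\ge H\iota$ gives $\Sigma_1\le5e\,SAHN\iota$. Together with (9) and the choice of $K$, this proves (8). □

**Lemma C.2** (Fresh outcomes)**.** *With probability at least $1-2\epsilon$, the reruns visit every cell with $n(c)\ge N$ at least $3n(c)$ times.*

*Proof.* Let $\bar n(c)$ be the sum, over the $K$ exploration policies, of their probabilities of visiting $c$. Let $n'(c)$ be the count in the reruns. A Bernoulli variable $X$ with mean $\alpha$ satisfies $\mathbb Ee^X\le e^{2\alpha}$ and $\mathbb Ee^{-X}\le e^{-\alpha/2}$. Applying this episode by episode gives $\mathbb Ee^{n(c)-2\bar n(c)}\le1$ and $\mathbb Ee^{14\bar n(c)-n'(c)}\le1$. So, with probability at least $1-2\epsilon$, all cells have $n\le2\bar n+\iota$ and $n'\ge14\bar n-\iota$. Then $n'\ge7n-8\iota\ge3n$ whenever $n\ge2\iota$. □

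*Remark C.3* (Independence). The reruns can be generated by giving each cell an infinite i.i.d. list of outcomes, independent of the exploration phase, whose $i$th entry is revealed at the $i$th visit. We analyze the algorithms as if they could read these lists freely. The real algorithm returns an arbitrary policy if it needs an unrevealed entry. The two versions agree if the event of Lemma C.2 holds and at most $3n(c)$ entries are requested from each cell. Since $\Phi\in[-1,2]$, events of probability $O(\epsilon)$ change (3) by $O(\epsilon)$. From now on we condition on an exploration phase that satisfies (8). The counts $n(c)$ are then constants, and the lists are independent.

## D ANALYSIS OF SKETCH-ORDO

We begin with the threshold player, treating all orders together.

**Lemma D.1** (Reduction to the policy player)**.** *For every $k\ge1$ there are a finite set $\mathcal T$ and a rule for $\mu_t$ with the following property. If each $\pi_t$ is chosen before $(\tau_t,Y_t)$ is drawn, then for every fixed policy $\pi$,*

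$$\mathbb E\Phi(\hat\pi)\le\Phi(\pi)+\frac1T\,\mathbb E\sum_{t=1}^T\big(\mathbb E_{\pi_t}u_t-\mathbb E_\pi u_t\big)+O(\epsilon).$$

*Proof.* Let $\bar g_t(f):=\mathbb E_{\pi_t}f(R)-\mathbb Ef(Y)$ be the conditional mean of $g_t(f)$. We establish two properties.

- (a) There is a random $\xi$ with $\mathbb E\xi=O(\epsilon)$ such that all policies $\pi'$ satisfy $0\le\phi_k(\pi')-\max_{f\in\mathcal T}\big(\mathbb E_{\pi'}f(R)-\mathbb Ef(Y)\big)\le\xi$.
- (b) Both $\max_f\sum_tg_t(f)-\sum_t\langle\mu_t,g_t\rangle$ and $\mathbb E\max_f\sum_t(\bar g_t-g_t)(f)$ are at most $C\epsilon T$.

These suffice. Together they give

$$\mathbb E\Phi(\hat\pi)\le\frac1T\,\mathbb E\sum_t\Big(\langle\mu_t,\bar g_t\rangle+\int F^k_{\pi_t}\mathrm d\nu\Big)+O(\epsilon).$$

The $t$th summand equals $\mathbb E_{\pi_t}u_t-\sum_f\mu_t(f)\mathbb Ef(Y)$. By (a), the same expression with $\pi$ in place of $\pi_t$ is at most $\Phi(\pi)$.

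**Case $k\ge2$.** Take $\mathcal T:=\{f_{[m]_J}:m\in M\}$. By (6), property (a) holds with $\xi=8\epsilon$.

The function $(1-|s-t|)_+$ is the $L^2$ inner product of the indicators of $[s,s+1]$ and $[t,t+1]$. Products of positive definite kernels are positive definite. So there are unit vectors $\varphi(y)$ in a Hilbert space with

$$\langle\varphi(y),\varphi(y')\rangle=\prod_i(1-|y_i-y'_i|)_+^{k-1}.$$

For $y\ge0$ and $m\le\mathbf 1$, this gives $f_m(y)=\langle\varphi(y),\varphi(m-\mathbf 1)\rangle$.

Identify a distribution $\mu$ on $\mathcal T$ with the point $v=\sum_m\mu(f_m)\varphi(m-\mathbf 1)$ of the unit ball. Its payoff in round $t$ is $\langle v,\zeta_t\rangle$, where $\zeta_t:=\varphi(R(\tau_t))-\varphi(Y_t)$ has norm at most two. Let $\mu_t$ maximize $\langle v,\sum_{j<t}\zeta_j\rangle-\sqrt T\|v\|^2$.

Follow-the-regularized-leader, with an $\alpha$-strongly convex regularizer of range $\rho$ and $L$-Lipschitz linear payoffs, has regret at most $\rho+TL^2/\alpha$ [Shalev-Shwartz, 2012, Theorem 2.11]. Here that bound is $3\sqrt T=3\epsilon T$. Computing each $v$ only to distance $\epsilon$ adds at most $2\epsilon T$. The second quantity in (b) is at most the expected norm of the sum of the conditionally centered $\zeta_t$. By orthogonality of martingale differences, this is at most $2\sqrt T$.

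**Case $k=1$.** Write $M=\prod_i[a_i,b_i]$, and draw $T$ preliminary copies of $Y$. In coordinate $i$, allow the half-line $(-\infty,b_i]$, and the half-lines $(-\infty,y)$ for sampled values $y\in(a_i,b_i]$. Let $\mathcal T$ consist of the indicators of products of allowed half-lines, so that $|\mathcal T|\le(T+1)^d$. Each product is an increasing union of orthants with thresholds in $M$. This gives the left inequality in (a).

Given $m\in M$, enlarge each $(-\infty,m_i]$ to the smallest allowed half-line that contains it. The added interval contains no sampled value. By the quantile transform, its probability under the $i$th coordinate of $Y$ is at most the largest spacing of $T$ uniform points in $[0,1]$. That spacing has mean $\frac1{T+1}\sum_{j\le T+1}\frac1j\le\iota/T$. Enlarging the orthant cannot lower its probability under $\pi'$. Hence (a) holds with $\mathbb E\xi\le d\iota/T\le\epsilon$.

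Choose $\mu_t$ by exponential weights. For payoffs in $[-1,1]$, its regret is at most $\sqrt{2T\log|\mathcal T|}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hoeffding's lemma gives the same bound for the expected maximum of the $|\mathcal T|$ martingales in (b). Since $T\ge d\iota/\epsilon^2$, property (b) follows. □

We now turn to the main estimate, for $k\ge2$. For a trajectory loss $\ell$, define the empirical optimal values on all histories by

$$\hat V^\ell(\tau)=\ell(\tau),\qquad\hat Q^\ell(x,a)=\int\hat V^\ell(xao)\,\hat P_{c(x,a)}(\mathrm do),\qquad\hat V^\ell(x)=\min_a\hat Q^\ell(x,a).$$

Backward induction shows that $\|\hat V^\ell-\hat V^{\ell'}\|_\infty\le\|\ell-\ell'\|_\infty$. If $\ell\in\mathcal F_l$, it also shows that these values depend on $x$ only through the step, the current state and $Z_l(x)$.

**Proposition D.2** (Simultaneous planning)**.** *With probability at least $1-\epsilon$, the following holds for every probability measure $\mu$ on $M$ and every $\ell_J\in\mathcal F_J$ with $\|\ell_J-u_\mu\|_\infty\le7\epsilon$. A policy $\pi^\circ$ that is greedy for $\hat Q^{\ell_J}$ at every history satisfies $\mathbb E_{\pi^\circ}u_\mu\le\inf_\pi\mathbb E_\pi u_\mu+17\epsilon$.*

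*Proof.* **Step 1: concentration.** Put $\mathcal F_0:=\{0\}$. Fix a level $l\ge1$ and a pair $(\ell,\ell')\in\mathcal F_l\times\mathcal F_{l-1}$ with $\|\ell-\ell'\|_\infty\le21\cdot2^{-l}$. Fix a cell $c=(h,s,a)$ with $n(c)\ge N$, and a value of $Z_l(x)$. The function

$$D(o):=(\hat V^\ell-\hat V^{\ell'})(xao)$$

is bounded by $21\cdot2^{-l}$. It depends only on data from steps after $h$, so it is independent of $\hat P_c$.

By Lemmas B.2 and B.3, there are at most $\exp(3\cdot4^l\iota^{10})$ such choices at level $l$. Apply Bernstein's inequality to each, with failure probability $2\exp(-4^{l+1}\iota^{10})$. With probability at least $1-\epsilon$, all choices at all levels satisfy

$$|(\hat P_c-P_c)D|\le C2^l\Bigg(\sqrt{\frac{\iota^{10}\,\mathrm{Var}_{P_c}D}{n(c)}}+\frac{\iota^{10}}{n(c)}\Bigg).\tag{10}$$

Fix data for which (10) holds. The remaining expectations are over one trajectory of an arbitrary policy $\pi$ in the true MDP.

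**Step 2: the chain.** Given $\mu$ and $\ell_J$, choose $\ell_l\in\mathcal F_l$ within $7\cdot2^{-l}$ of $u_\mu$ for each $0\le l<J$. Write $V_l$ and $Q_l$ for the empirical values of $\ell_l$, and let $D_l:=V_l-V_{l-1}$. Then (10) applies to every $D_l$, and $V_0=0$.

For a function $W$ of histories, let $P_hW$ and $\mathrm{Var}_hW$ be the mean and variance of $W(x_ha_ho)$ under $o\sim P_{c_h}$. Let $\hat P_hW$ be its mean under $\hat P_{c_h}$. Define

$$I_h:=\mathbf 1\Big\{\sum_{h'\le h}\frac1{n(c_{h'})}\le\frac1N\Big\},\qquad\mathrm{gap}_h:=Q_J(x_h,a_h)-V_J(x_h),\qquad e_h:=\sum_{l=1}^J|(\hat P_h-P_h)D_l|.$$

Set $G:=\mathbb E_\pi\sum_hI_h\,\mathrm{gap}_h\ge0$ and $\mathcal E:=\mathbb E_\pi\sum_hI_he_h$. The indicator $I_h$ is determined by $(x_h,a_h)$ and is nonincreasing in $h$. Also, $I_h=1$ implies $n(c_h)\ge N$. By (8),

$$\mathbb P_\pi(I_H=0)\le\epsilon,\qquad\mathbb E_\pi\sum_h\frac{I_h}{n(c_h)}\le\frac\epsilon N.\tag{11}$$

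**Step 3: total variance of a link.** Fix $0\le l\le J$. Let $b:=14\cdot2^{-l}$ and $W:=V_l-V_J+b$, which takes values in $[0,2b]$. Since $Q_l(x_h,a_h)\ge V_l(x_h)$,

$$P_hW\ge\hat P_hW-e_h\ge W(x_h)-\mathrm{gap}_h-e_h.$$

Hence $W(x_h)^2-(P_hW)^2\le4b(\mathrm{gap}_h+e_h)$, and so

$$\mathrm{Var}_hW\le P_h(W^2)-W(x_h)^2+4b(\mathrm{gap}_h+e_h).$$

Multiply by $I_h$, sum over $h$ and take expectations. The first two terms telescope, which gives $\mathbb E_\pi\sum_hI_h\mathrm{Var}_hW\le4b^2+4b(G+\mathcal E)$. Up to a constant, $D_l$ is the difference of two such functions $W$. Therefore

$$\mathbb E_\pi\sum_hI_h\mathrm{Var}_hD_l\le C2^{-l}\big(2^{-l}+G+\mathcal E\big).\tag{12}$$

**Step 4: closing the bound.** Sum (10) over steps and levels, and apply Cauchy–Schwarz with (11) and (12). Since $2^l\epsilon\le1$,

$$\mathcal E\le CJ\Bigg(\sqrt{\frac{\iota^{10}(\epsilon+G+\mathcal E)}N}+\frac{\iota^{10}}N\Bigg)\le\frac14(\epsilon+G+\mathcal E).$$

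The last inequality uses $J\le\iota$, $N\ge\iota^{13}/\epsilon$ and a large $C_0$. Thus $3\mathcal E\le\epsilon+G$.

Finally, $|P_hV_J-V_J(x_h)-\mathrm{gap}_h|\le e_h$. Multiply by $I_h$ and telescope. By (11), stopping early changes the result by at most $\epsilon$, so

$$|\mathbb E_\pi\ell_J-V_J(x_1)-G|\le\mathcal E+\epsilon\le\frac{4\epsilon+G}3.$$

Every policy therefore satisfies $\mathbb E_\pi\ell_J\ge V_J(x_1)-4\epsilon/3$. The greedy policy has $G=0$, so $\mathbb E_{\pi^\circ}\ell_J\le V_J(x_1)+4\epsilon/3$. Passing from $\ell_J$ to $u_\mu$ costs at most $14\epsilon$. □

*Proof of Theorem 4.1.* We have $u_t=(1+\nu(M))\,u_\mu$ for the probability measure $\mu$ proportional to $\mu_t+\nu$. Step 3(b) applies Lemma B.3 to this $\mu$ at level $J$. Proposition D.2 holds for all $\mu$ at once, so it covers these data-dependent choices. On its event, $\mathbb E_{\pi_t}u_t-\mathbb E_\pi u_t\le34\epsilon$ for all $t$ and $\pi$. Lemma D.1 and Remark C.3 then give (3) with error $O(\epsilon)$.

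Each round approximately solves a convex quadratic program in at most $|\mathcal Z_J|$ variables. It then runs the construction of Lemma B.3, and one backward induction over triples of step, state and sketch. All of this is polynomial in $S,A,H,d,1/\epsilon,|\mathrm{supp}\,\nu|$ and $|\mathcal Z_J|$. Lemma B.2 gives the stated running time. □

## E ANALYSIS OF SCENARIO-ORDO

**Lemma E.1** (One scenario step)**.** *Let $\ell\ge0$ be a bounded measurable trajectory loss, and let $\pi'$ be a policy with positive action probabilities. Let $\pi^+$ be the update (5) of $\pi'$ in a random scenario $\omega$, with $W(\tau)=e^{-\ell(\tau)}$. For every policy $\pi$,*

$$\mathbb E_\omega\mathbb E_\pi\sum_h\log\frac{\pi^+(a_h\mid x_h)}{\pi'(a_h\mid x_h)}\ge\mathbb E_{\pi'}\ell-\mathbb E_\pi\ell-\frac12\mathbb E_{\pi'}\ell^2,$$

*where trajectories are drawn in the true MDP, independently of $\omega$.*

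*Proof.* Let $w(x):=\mathbb E_\omega\log W(x)$. If $c=c(x,a)$ is at step $h$, the function $o\mapsto W(xao)$ involves only entries of $\omega$ at later steps. It is therefore independent of $\omega_c$, and

$$\mathbb E_\omega\log W(xa\omega_c)=\int w(xao)\,P_c(\mathrm do).$$

The left side of the claim thus equals

$$\mathbb E_\pi\sum_h\big(w(x_{h+1})-w(x_h)\big)=-\mathbb E_\pi\ell-w(x_1).$$

The same independence gives $\mathbb E_\omega W(x_1)=\mathbb E_{\pi'}e^{-\ell}$ by backward induction. Since $-\log z\ge1-z$,

$$-w(x_1)\ge1-\mathbb E_{\pi'}e^{-\ell}\ge\mathbb E_{\pi'}\ell-\tfrac12\mathbb E_{\pi'}\ell^2.\qquad\square$$

*Proof of Theorem 4.3.* An outcome of $c$ is requested in round $t$ only if $n(c)\ge N$ and $U_t\le n(c)/T$. The number of requests is binomial with mean at most $n(c)$. It exceeds $3n(c)$ with probability at most $e^{-N}\le e^{-\iota}$, so Remark C.3 applies.

If $n(c)<1/B_t$, then $\tilde u_t$ vanishes on every trajectory through $c$. In that case $W(xao)=1$ for all $o$ whenever $c(x,a)=c$. We may therefore fill in the missing entries of $\omega$ with independent draws without changing (5). Given the past and $U_t$, the result is a random scenario.

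Averaging (4) over $U_t$ gives, for each $\tau$,

$$\mathbb E_{U_t}\tilde u_t=u_t\,\mathbf 1\{N\sigma\le1\},\qquad\mathbb E_{U_t}\tilde u_t^2\le4\Big(1+\frac TN\min\{1,N\sigma\}\Big).\tag{13}$$

Apply Lemma E.1 conditionally with $\ell=\eta\tilde u_t$, and sum over $t$. The left sides telescope to at most $H\log A$, because $\pi_1$ is uniform. By (8) and (13),

$$\frac1T\,\mathbb E\sum_t\big(\mathbb E_{\pi_t}u_t-\mathbb E_\pi u_t\big)\le2\epsilon+\frac{H\log A}{\eta T}+2\eta\Big(1+\frac{T\epsilon}N\Big)\le7\epsilon.$$

The last step uses $\eta\le\epsilon$ and $\eta T\epsilon/N=H\log A/N\le\epsilon$. Lemma D.1 completes the proof. □

*Remark E.2* (Output in a prescribed class). Let $\Pi$ be any class of stationary policies, such as $\{\pi_\theta\}$, and let $k\ge1$. The conclusion of the ORDO theorem can be obtained inside $\Pi$, with no regularity assumption, by exhaustive search.

Policies whose action probabilities differ by at most $\epsilon/(AH)$ have trajectory laws within $\epsilon$ in total variation. So $\Pi$ contains a net with log-cardinality $O(SA\iota)$. Fix $m_0\in M$, and take $N=\lceil2H\iota+SA\iota/\epsilon\rceil$ and $T=N/\epsilon$. Form (4) with $u_t=f_{m_0}(R)$.

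For each $\pi$ in the net, compute the mean of $\tilde u_t$ when $\pi$ is run in the round-$t$ scenario. These values are i.i.d. over $t$ and lie in $[0,1/\epsilon]$. By (8), (13) and Jensen's inequality, they have second moment $O(1)$ and mean within $\epsilon$ of $F^k_\pi(m_0)$. By Bernstein's inequality and a union bound, the policy with the smallest average minimizes $F^k_\pi(m_0)$ over $\Pi$ up to $O(\epsilon)$ in expectation. It is therefore $O(\epsilon)$-almost non-dominated in $\Pi$. The cost is $\tilde O(S^2A^2H/\epsilon^2+SAH^2/\epsilon)$ episodes.

## F ANALYSIS OF THE LOWER BOUNDS

Let $n\ge0$. For $v\in\{0,1\}^n$ and $z=(z_0,\dots,z_n)\in\{0,1\}^{n+1}$, put $\chi_v(z):=(-1)^{z_0+\sum_{i\ge1}v_iz_i}$. Consider $L\ge8$ arms that emit independent uniform strings $z$, except for one arm $c^*$. That arm emits $z$ with probability $2^{-n-1}(1+\delta\chi_{v^*}(z))$.

**Lemma F.1** (Planted arm)**.** *Let $\delta\le1/8$ and $t_0:=\lfloor(n+1)/(8\delta^2)\rfloor$. Any learner that makes at most $Lt_0/8$ pulls and outputs an arm $\hat c$ has $\mathbb P(\hat c\ne c^*)\ge1/2$ for some $(c^*,v^*)$.*

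*Proof.* Let $E_c$ be the event that arm $c$ is pulled at most $t_0$ times and $\hat c\ne c$. When all arms are uniform, the average of $\mathbb P(E_c)$ over $c$ is at least $1-\frac18-\frac1L\ge\frac34$. Fix $c^*$ with $\mathbb P(E_{c^*})\ge3/4$. This event depends on arm $c^*$ only through its first $t_0$ outputs.

Now plant a uniformly random $v^*$ at $c^*$. The functions $\chi_v$ are orthonormal and have mean zero. So the law of those $t_0$ outputs has chi-square divergence

$$2^{-n}\big((1+\delta^2)^{t_0}-1\big)\le2^{-n}\big(e^{(n+1)/8}-1\big)\le\tfrac14$$

from the uniform law. The total variation distance is then at most $1/4$. Thus $E_{c^*}$ has probability at least $1/2$ for some $v^*$. □

*Proof of Theorem 5.1.* Parts 1 and 2 share a routing gadget. Let $S'$ be a power of two in $(S/4,S/2]$. The agent descends a deterministic binary tree to one of $S'$ leaves. During the next $\lfloor H/4\rfloor$ steps, it either waits or *fires* one of the other $A-1$ actions. At the last of these steps, every action fires. After firing, the agent idles until the window ends.

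Each firing cell is an arm, so $L\ge8$ and $L=\Omega(SAH)$. The gadget takes at most $H/2$ steps and at most $S$ states per step. Every episode pulls exactly one arm, and the rest of the MDP is known. Unused steps have zero reward, and surplus actions duplicate others. Put $\delta:=16\epsilon$.

In each part we exhibit a policy $\pi^*$ such that, for all $\pi$ and all $m\in M$,

$$F^k_\pi(m)-F^k_{\pi^*}(m)\ge\frac\delta4\,\mathbb P_\pi(\text{the fired arm is not }c^*).\tag{14}$$

Let $\hat c$ be the arm fired in a simulated run of the learner's output, which requires no pull. With at most $Lt_0/8$ episodes, Lemma F.1 and (14) make the left side of (2) at most $-\delta/8=-2\epsilon$ on some instance. Hence $\Omega(SAH(n+1)/\epsilon^2)$ episodes are necessary.

**Part 1.** Take $n=0$. The fired arm pays $\mathbf 1$ if $z_0=0$, and zero otherwise. On $M=[1-\frac1{2kd},1]^d$ we have $f_m(\mathbf 1)=0$ and $f_m(0)\ge1/2$. So (14) holds for the policy that fires $c^*$.

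**Part 2.** Take $n=\lfloor H/8\rfloor$ and $B=2^{2n+1}$. We first describe signed rewards. To *pay* an integer $y$ means to give the reward $(y,-y,0,\dots,0)$. Assign the place values $1,2,\dots,2^{2n}$ to the $2n+1$ bits of $(v,z)$. An episode has four phases.

1. The agent chooses the bits of $v$ in $n$ steps, and is paid each bit times its place value.
2. It passes through the gadget. The fired arm emits $z$ and pays each bit of $z$ times its place value.
3. It declares bits $z'_0,v'_1,z'_1,\dots,v'_n,z'_n$ in turn. Each declaration pays minus the bit times the corresponding place value. Four states per step suffice to compute $\chi_{v'}(z')$.
4. If $\chi_{v'}(z')=-1$, the first two coordinates receive $(-B,-B)$. Otherwise they receive $(0,-B)$ or $(-B,0)$ with equal probability.

This takes at most $3n+2+H/2\le H$ steps. After phase 3, the total payment $y$ satisfies $|y|\le B-1$. It is zero exactly when $(v',z')=(v,z)$.

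Let $M=[-\frac34,-\frac14]^2\times[0,1]^{d-2}$. For $m\in M$, the event $R\le m$ says that the first two coordinates are both negative. Given the first three phases, its probability is:

- one, if $\chi_{v'}(z')=-1$;
- one half, if $\chi_{v'}(z')=1$ and some declaration is false;
- zero, if $\chi_{v'}(z')=1$ and all declarations are true.

Therefore $F^1_\pi(m)\ge\frac12\mathbb P_\pi(\chi_v(z)=-1)$. Equality holds if the agent declares truthfully when $\chi_v(z)=1$, and flips only $z_0$ otherwise. Given the fired arm $c$ and the bits $v$,

$$\mathbb P(\chi_v(z)=-1)=\tfrac12-\tfrac\delta2\,\mathbf 1\{(c,v)=(c^*,v^*)\}.$$

So (14) holds for the policy that chooses $(c^*,v^*)$ and declares in this way.

Finally, replace each reward $r$ by $(r+B\mathbf 1)/(2BH)$, and each threshold $m$ by $m/(2BH)+\frac12\mathbf 1$. This preserves all the events above. It makes the rewards nonnegative, and puts the returns and $M$ in $[0,1]^d$.

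**Part 3.** Let $n$ be the largest even integer below $d$, index the coordinates from zero, and put $\delta:=64\epsilon$. For unknown signs $v\in\{\pm1\}^{n/2}$, the first step gives the reward $e_i$ with probability $p_i$, where

$$p_{2j-1}=\frac{1+\delta v_j}n,\qquad p_{2j}=\frac{1-\delta v_j}n.$$

At the second step, the agent either accepts and receives $e_1+\dots+e_n$, or rejects and receives $2e_0$. Exactly one coordinate of the return equals two, and we call it the *label*. All other coordinates are at most one.

Let $Y=2e_i$ with probability $1/(2n)$ for each $1\le i\le n$, and $Y=2e_0$ otherwise. Take $M=[1,2]^d$. Halving rewards, $Y$ and $M$ gives our normalization. The orthants of $M$ pick out arbitrary sets of labels. So $\phi_1(\pi)$ is the total variation distance between the two label laws. Its infimum is zero, attained by accepting $e_i$ with probability $1/(2np_i)$.

Estimate $v_j$ by $+1$ if the output policy accepts $e_{2j-1}$ with probability below $1/2$, and by $-1$ otherwise. Each wrong sign contributes at least $\delta/(4n)$ to $\phi_1$. Flipping one sign changes the law of an episode by Kullback–Leibler divergence

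$$\frac{2\delta}n\log\frac{1+\delta}{1-\delta}\le\frac{6\delta^2}n.$$

Suppose the learner uses at most $n/(12\delta^2)$ episodes. By Pinsker's inequality, the data laws for two sign vectors that differ in one place are within $1/2$ in total variation. For uniformly random $v$, each sign is then wrong with probability at least $1/4$. Hence, for some $v$,

$$\mathbb E\phi_1(\hat\pi)\ge\frac n2\cdot\frac14\cdot\frac\delta{4n}=2\epsilon.\qquad\square$$

*Proof of Proposition 5.2.* Take a graph on $d$ vertices with $b\ge2$ color classes, and with an edge between every two classes. Use one state, and one step for each pair of colors. The actions at that step are the edges $\{i,j\}$ between the two classes, with reward $b^{-2}(e_i+e_j)$. Let $M=\{\mathbf 1\}$. Then (2) asks us to minimize $\mathbb E\prod_i(1-R_i)$ up to $\epsilon$.

Every class receives total mass $t=(b-1)/b^2$. The chosen edges form a clique exactly when each class has its mass on one vertex, and the product is then $(1-t)^b$. If a class has its mass split, with $t_1$ on one vertex, its factor is at least

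$$(1-t_1)(1-t+t_1)=1-t+t_1(t-t_1)\ge1-t+b^{-4}.$$

A non-clique therefore exceeds the clique value by at least $b^{-4}(1-t)^{b-1}\ge b^{-4}/e$. Take $\epsilon=b^{-4}/6$. If a multicolored clique exists, one run of a policy satisfying (2) finds it with probability at least $1-e/6>1/2$. □
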